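# From Local Covariances to Invertible Flows: An Exact Criterion for Gaussianizing Conditional Distributions via Transport Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The transport approach to conditional independence testing sends each conditional distribution to a standard Gaussian by running a rectified flow backward. It needs the flow to be invertible up to its terminal time. We determine exactly when this holds for every distribution that has a finite second moment and is absolutely continuous with respect to a doubling measure. This class includes arbitrary densities on Euclidean space, on compact manifolds, and on Ahlfors regular sets of any real dimension. At a point $x$, compose over all scales the contractions generated by the local covariance matrices, and let $k(x)$ be the number of directions that survive. We prove that the Gaussian seed, given that the flow ends at $x$, has a rectifiable law of dimension exactly $k(x)$. Hence the flow is invertible if and only if $k=0$ almost everywhere. The criterion does not depend on the density and does not require solving the flow. It also shows that no family of exceptional sets characterizes invertibility, and that changing the unit of one coordinate can destroy it.

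## 1. Introduction

Consider random vectors $X\in\mathbb R^{d_x}$, $Y\in\mathbb R^{d_y}$ and $Z\in\mathbb R^{d_z}$, and the hypothesis
$$H_0:\ X\perp\!\!\!\perp Y\mid Z.$$
He, Gao, Zhu and Huang (2025) reduce $H_0$ to the unconditional hypothesis $\eta\perp\!\!\!\perp(\xi,Z)$. Here $\xi=f(X,Z)$ and $\eta=g(Y,Z)$ are standard Gaussian vectors, each independent of $Z$. They are obtained by integrating a rectified flow (Liu et al., 2023; Albergo and Vanden-Eijnden, 2023; Lipman et al., 2023) backward from the data. The reduction requires an invertible flow, and for this they appeal to regularity conditions. A nonparametric test cannot choose its conditional distributions, so one wants to know for which distributions the reduction exists.

The question also matters outside testing. Up to rescaling and a change of time, the rectified flow is the probability flow of diffusion models and the heat flow of Kim and Milman (2012). Invertibility decides whether a generated sample determines its seed.

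Earlier work follows two main lines. The first imposes regularity. Gao et al. (2024) prove well-posedness of the flow and its time reversal under convexity-type conditions on the density, and Stéphanovitch (2026) proves Lipschitz estimates for Hölder perturbations of weakly log-concave densities. Pham et al. (2026, Lemma B.1) and Cont (2026) obtain injectivity from assumptions on derivatives of the velocity field. The second line treats rough targets. Wan et al. (2025) prove terminal convergence under conditions that allow submanifolds, and Chewi et al. (2026) show that the terminal map exists for every target with a finite second moment. These existence results do not decide whether the map is injective.

For optimal transport, the corresponding theory is expressed through small sets. The optimal coupling from a law to every other law is induced by a map exactly when the first law charges no graph of a difference of convex functions (Brenier, 1991; McCann, 1995; Gigli, 2011).

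In this work we give an exact criterion for the rectified flow, and it has a different form. Our contributions are as follows.

1. *An exact formula for the lost dimensions.* Theorem 3 identifies the dimension of the law of the seed given the output $x$. It is the rank of a limit built from the local covariances at $x$ alone.
2. *A necessary and sufficient condition for the reduction.* Corollary 4 characterizes when the maps of He et al. (2025) exist, and shows that backward integration then converges to them.
3. *No criterion through small sets.* Theorem 7(1) gives a law with a non-invertible flow such that every set of positive probability carries a law with an invertible flow.
4. *Dependence on units.* Theorem 7(2) gives a law in $\mathbb R^3$ whose flow is not invertible, but becomes invertible when one coordinate is multiplied by any positive constant other than one.

Multiscale flatness and local principal components are classical tools (Jones, 1990; Little et al., 2017), and Stanczuk et al. (2024) read the dimension of a manifold from the score. Our criterion uses the *ordered product* of these local data. The last two contributions come from that ordering.

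Section 2 sets up the problem and Section 3 states the criterion. Section 4 gives examples, Section 5 treats dimension reduction, and Section 6 concludes. Proofs are in the Appendix.

*Notation.* We write $\gamma$ for the standard Gaussian law, $\varphi(w)=e^{-|w|^2/2}$, $B(x,r)$ for an open ball, and $\mathcal H^k$ for Hausdorff measure. For matrices, $\|\cdot\|$ is the Frobenius norm and $\preceq$ is the positive semidefinite order. The relation $a\asymp b$ means that $a/b$ is bounded above and below by positive constants.

## 2. Basic Formulation

We first work with a single law $\mu$ on $\mathbb R^d$ that has a finite second moment. In the application it is the law of $X$ given $Z=z$.

### 2.1 The Rectified Flow and Its Terminal Map

Let $X\sim\mu$ and $W\sim\gamma$ be independent. The rectified flow solves
$$\frac{dx_t}{dt}=\mathbb E\{X-W\mid (1-t)W+tX=x_t\},\qquad 0\le t<1. \tag{2.1}$$
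With $s=t/(1-t)$ and $y=x_t/(1-t)$, this becomes
$$\frac{dy}{ds}=\mathbb E(X\mid sX+W=y). \tag{2.2}$$
Let $\Phi_s(\xi)$ be the solution started from the seed $\xi$. Throughout, the three scale variables are linked by
$$s=e^{u},\qquad \sigma=e^{-u}.$$
The following facts are essentially known.

**Lemma 1 (Basic properties).** *Let $\xi\sim\gamma$.*

1. *Each $\Phi_s$ is a $C^1$ diffeomorphism, and $\Phi_s(\xi)$ has the law of $sX+W$.*
2. *The distance between two solutions of (2.2) is nondecreasing in $s$.*
3. *The limit $T(\xi)=\lim_{s\to\infty}\Phi_s(\xi)/s=\lim_{t\uparrow1}x_t$ exists almost surely and has law $\mu$. Moreover, $\mathbb E|\Phi_s(\xi)-sT(\xi)|\le\sqrt d$.*

**Definition 1 (Invertibility).** Let $\gamma_x$ be the conditional law of $\xi$ given $T(\xi)=x$. The flow is *invertible* if $\gamma_x$ is a point mass for $\mu$-almost every $x$.

### 2.2 Local Covariances

Let $\lambda$ be a nonzero measure of at most polynomial growth. Define $\Sigma_\lambda(u,x)$ to be the covariance matrix of
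$$w=(\zeta-x)/\sigma$$
when $\zeta$ has the probability law proportional to $\varphi(w)\lambda(d\zeta)$. For $\lambda=\mu$, this is the Jacobian at $x$ of the denoiser $y\mapsto\mathbb E(X\mid X+\sigma W=y)$.

**Definition 2 (Defect).** Let $V(u)=V_\lambda(u_0,u;x)$ solve the linear equation
$$V'(u)=-\Sigma_\lambda(u,x)V(u),\qquad V(u_0)=I.$$
The matrices $V(u)^\top V(u)$ decrease to a limit $\Omega_\lambda(u_0,x)$ as $u\to\infty$. The *defect* of $\lambda$ at $x$ is
$$k_\lambda(x)=\operatorname{rank}\Omega_\lambda(0,x).$$

**Lemma 2 (Stability of the defect).** *The rank of $\Omega_\lambda(u_0,x)$ does not depend on $u_0$, and its nonzero eigenvalues tend to one as $u_0\to\infty$. The rank is unchanged if $\Sigma_\lambda(u,x)$ is replaced by any $\tilde\Sigma(u)\succeq0$ with $\int_0^\infty\|\Sigma_\lambda-\tilde\Sigma\|\,du<\infty$.*

**Example 1.** Let $\lambda$ be Lebesgue measure on an affine subspace of dimension $m$. At each point of the subspace, $\Sigma_\lambda$ is the orthogonal projection $\Pi$ onto its direction. Hence $\Omega_\lambda=I-\Pi$ and $k_\lambda=d-m$.

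## 3. Methodology

### 3.1 The Invertibility Criterion

A nonzero Radon measure $\nu$ is *doubling* if $\nu(B(x,2r))\le C\nu(B(x,r))$ for all $x\in\operatorname{supp}\nu$ and all $r>0$.

**Assumption 1.** The law $\mu$ has a finite second moment and is absolutely continuous with respect to a doubling measure $\nu$.

The density $d\mu/d\nu$ may be unbounded, discontinuous, or zero on large sets. Admissible choices of $\nu$ include Lebesgue measure, the volume of a compact submanifold, finitely supported measures, and every measure with $\nu(B(x,r))\asymp r^\alpha$ on its support for $r$ up to its diameter.

**Theorem 3.** *Suppose Assumption 1 holds. For $\mu$-almost every $x$ we have $k_\mu(x)=k_\nu(x)$. Writing $k$ for this common value:*

1. *$\gamma_x$ is carried by the image of a Lipschitz map $\mathbb R^{k}\to\mathbb R^d$;*
2. *$\gamma_x$ vanishes on every $\mathcal H^{k}$-null set.*

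*In particular, the flow is invertible if and only if $V_\nu(0,u;x)\to0$ as $u\to\infty$ for $\mu$-almost every $x$.*

**Remark 1.** The theorem replaces the nonlinear flow by a linear equation at a fixed point. This is not a small perturbation. A trajectory ending at $x$ is displaced from $x$ by a random multiple of the noise level, and that multiple is only known to be bounded in probability. We show that the covariances along the trajectory and those at $x$ control each other after a time lag, up to a factor exponential in the displacement. The displacement has Gaussian tails *within each ball* of the current scale. The linear equation is stable when $x$ moves within that ball. Together these facts allow the exponential factor to be averaged out.

### 3.2 From Conditional to Unconditional Independence

Let $T_z$ and $k_z$ be the terminal map and the defect of the law of $X$ given $Z=z$. Call a measurable $f$ a *flow encoder* for $X$ if $\xi=f(X,Z)$ is standard Gaussian, is independent of $Z$, and satisfies $T_Z(\xi)=X$ almost surely. This is the map that He et al. (2025) require.

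**Corollary 4.** *Suppose that almost every conditional law of $X$ given $Z$ satisfies Assumption 1, with a doubling measure that may depend on $z$.*

1. *A flow encoder exists if and only if $k_Z(X)=0$ almost surely.*
2. *In that case, start the conditional version of (2.1) at $x_t=X$ and integrate backward to time zero. The result converges in probability to $\xi=f(X,Z)$ as $t\uparrow1$.*
3. *If $X$ and $Y$ have flow encoders, with outputs $\xi$ and $\eta$, then $H_0$ is equivalent to $\eta\perp\!\!\!\perp(\xi,Z)$.*

Part 3 is Lemma 1 of He et al. (2025). Part 1 determines when their flow construction meets its hypothesis.

## 4. Examples

### 4.1 Manifolds and Fractals

A closed set $S$ is *hyperplane diffuse* (Broderick et al., 2012) if, for some $c>0$, no set $S\cap B(x,r)$ with $x\in S$ and $r\le1$ lies within distance $cr$ of a hyperplane.

**Corollary 5.** *Suppose Assumption 1 holds.*

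1. *If $\operatorname{supp}\nu$ is hyperplane diffuse, the flow is invertible.*
2. *If $\nu$ is the volume of a compact $m$-dimensional $C^2$ submanifold without boundary, the defect is $d-m$.*

Part 1 covers every Lebesgue density. It also covers every density with respect to a strongly separated self-similar measure whose support is not in a hyperplane. Such supports can have arbitrarily small dimension, so low dimension alone does not obstruct the reduction.

### 4.2 Comparison with Optimal Transport

**Model 1 (Binary laws).** Fix unit vectors $e_j\in\mathbb R^d$ and let
$$X=\sum_{j\ge3}\epsilon_j\rho_je_j,\qquad \rho_j=\exp(-j^2),\qquad \epsilon_j\in\{-1,1\}.$$
Given the earlier signs, each $\epsilon_j$ is either a fair sign or deterministic. For $x$ in the support, let $\mathcal J(x)$ be the set of levels at which its sign is fair.

**Lemma 6.** *Every binary law is doubling. Its defect at $x$ is the number of singular values with a positive limit in the ordered product, with later factors on the left, of*
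$$M_j=I-\kappa\,e_je_j^\top,\qquad j\in\mathcal J(x),\qquad \kappa=1-\exp(-1/2).$$
*The same holds for $GX$ with $G$ invertible, after replacing $e_j$ by $Ge_j/|Ge_j|$.*

Thus the flow of a binary law is invertible exactly when a relaxed Kaczmarz iteration converges to zero; compare Kwapień and Mycielski (2001).

**Theorem 7.**

1. *There is a compactly supported doubling law $\mu$ on $\mathbb R^2$ with a non-invertible flow such that every Borel set of positive $\mu$-measure carries a compactly supported doubling law with an invertible flow. Consequently, there is no family of Borel sets such that a law has an invertible flow exactly when it vanishes on every member.*
2. *There is a bounded random vector $(X_1,X_2,X_3)$ with a doubling law such that, for $a>0$, the flow of $(X_1,X_2,aX_3)$ is invertible if and only if $a\ne1$.*

The mechanism in part 2 is holonomy. As the principal direction turns from scale to scale, the surviving directions undergo parallel transport on the sphere. A change of units changes the area enclosed by the path.

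## 5. Application to Dimension Reduction

He et al. (2025) test the sufficiency of a representation $Z=\mathcal R(X)$ through the hypothesis $X\perp\!\!\!\perp Y\mid\mathcal R(X)$. Suppose that $X$ has a density and a finite second moment, and that $\mathcal R$ is linear of rank $q\ge1$. The conditional law of $X$ then has a density on an affine subspace of codimension $q$. By Example 1 its defect is $q$. Hence $X$ has no flow encoder, however smooth its density is.

One encoder is nevertheless enough. If $Y$ has a flow encoder with output $\eta$, then $H_0$ is equivalent to $\eta\perp\!\!\!\perp(X,Z)$. This applies whenever $Y$ has conditional densities and a finite second moment. If $Y$ takes finitely many values, as a quality rating does, its defect is $d_y$ and neither encoder exists.

## 6. Conclusion

For laws dominated by a doubling measure, the local covariances at a point determine exactly how many dimensions of the seed the rectified flow loses there. Within this class, this settles when the flow construction reduces conditional independence to unconditional independence.

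The results concern the population velocity field and do not address its estimation. Assumption 1 also excludes some laws, such as an atom inside the support of a density. We do not claim that the formula extends to all of them.

## APPENDIX

## A. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** For a target with a finite second moment, Wan et al. (2025, Section 4.1) prove that (2.1) has a unique solution on $[0,1)$ from every seed and transports $\gamma$ to the law of $(1-t)W+tX$.

The spatial derivative of the field in (2.2) is $s\operatorname{cov}(X\mid sX+W=y)$, which is continuous up to $s=0$. Therefore the difference $\delta$ of two solutions satisfies
$$\frac{d\delta}{du}=\bar A(u)\delta, \tag{A.1}$$
where $\bar A\succeq0$ is the average of $s^2\operatorname{cov}(X\mid sX+W=\cdot)$ over the segment joining them. This proves part 2. It also prevents blow-up in backward time, which completes part 1.

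Put $\bar x_\sigma=\sigma\Phi_{1/\sigma}(\xi)$. This has the law of $X+\sigma W$, and
$$\frac{d\bar x_\sigma}{d\sigma}=n_\sigma:=\mathbb E(W\mid X+\sigma W=\bar x_\sigma).$$
Since $\mathbb E|n_\sigma|\le\sqrt d$, the limit $T$ exists and has law $\mu$. Moreover,
$$R(u):=\Phi_s(\xi)-sT(\xi)\quad\text{satisfies}\quad |R(u)|\le \ell(u):=\frac1\sigma\int_0^\sigma|n_\tau|\,d\tau. \tag{A.2}$$
This proves part 3. ∎

**Proof of Lemma 2.** We have $V(0,U)=V(u_0,U)V(0,u_0)$, and the last factor is invertible. So the rank does not depend on $u_0$.

On the unit sphere of the range of $\Omega(0)$, the quantity $|V(0,u)v|^2$ converges uniformly to $v^\top\Omega(0)v>0$. Hence, for large $u_0$ and all $U\ge u_0$, the map $V(u_0,U)$ is nearly isometric on the image of this range under $V(0,u_0)$. The nonzero eigenvalues therefore tend to one.

Both propagators are contractions, so Duhamel's formula gives
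$$\|V(u_0,U)-\tilde V(u_0,U)\|\le\int_{u_0}^\infty\|\Sigma-\tilde\Sigma\|\,du.$$
Letting $U\to\infty$ and then $u_0\to\infty$ shows that the ranks agree. ∎

## B. Comparison of the Flow with the Linear Equation

Let $S=\operatorname{supp}\nu$. By Lebesgue differentiation and inner regularity, $\mu$-almost every point lies in one of countably many compact sets $E\subset S$ with the following properties. The diameter of $E$ is at most one. For some $M$ and all $x\in E$,
$$\mu(B(x,r))\le M\nu(B(x,r))\ \ (r>0),\qquad \nu(B(x,r))\le M\mu(B(x,r))\ \ (r\le1). \tag{B.1}$$
Finally, $k_\nu$ equals a constant $k$ on $E$, and the nonzero eigenvalues of $\Omega_\nu(0,x)$ are at least some $\theta^2>0$ there.

Fix such an $E$ and an integer $L\ge1$. Constants $c,C$ may change from line to line and depend only on $\mu,\nu,E,L$. Put
$$\Delta(\zeta)=\operatorname{dist}(\zeta,E),\qquad E_u=\{x\in S:\Delta(x)\le e^{-u}\}.$$

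We record some consequences of doubling. For $x\in S$ and $t\ge1$ we have $\nu(B(x,t\sigma))\le Ct^{C}\nu(B(x,\sigma))$. Hence $\int\varphi(w)\,d\nu\asymp\nu(B(x,\sigma))$ and $\|\Sigma_\nu\|\le C$. For $x\in E$ and $u\ge0$, (B.1) likewise gives $\int\varphi(w)\,d\mu\asymp\nu(B(x,\sigma))$ and $\|\Sigma_\mu\|\le C$.

A variance is an infimum over centerings, so domination of measures implies domination of covariances. For $x,x'\in S$ with $|x-x'|\le e^{-u}$, we therefore have
$$\Sigma_\nu(u,x)\preceq C\Sigma_\nu(u',x'),\qquad u-2\le u'\le u-1. \tag{B.2}$$
For the same points,
$$|\{\Sigma_\nu(u,x)-\Sigma_\nu(u,x')\}v|\le Ce^{u}|x-x'|\;|\Sigma_\nu(u-1,x')^{1/2}v|. \tag{B.3}$$
To see (B.3), let $\pi,\pi',\tilde\pi$ be the laws of $\zeta$ defining the three matrices. Then $\pi,\pi'\le C\tilde\pi$ and $|\pi-\pi'|\le Ce^u|x-x'|\,\tilde\pi$. Write each covariance as half the second moment of the difference of two independent copies, and apply Cauchy–Schwarz.

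### B.1 Removing the Density

For $x\in E_u$ and $u\ge2$, define
$$b(u,x)=\frac1{\nu(B(x,\sigma))}\int\frac{\Delta(\zeta)^2}{\sigma^2}\,\varphi(w)\,(\mu+\nu)(d\zeta).$$
Put $b(u,x)=1$ for $u<2$. Since $\Delta(\zeta)/\sigma\le|w|+1$, we have $b\le C$.

**Lemma S.1.** *For $x\in E$, $u\ge2$, and $(\lambda,\lambda')$ equal to $(\mu,\nu)$ or $(\nu,\mu)$,*
$$\Sigma_\lambda(u,x)\preceq C\Sigma_{\lambda'}(u-2,x)+Cb(u,x)I.$$

*Proof.* Let $\mathcal Mh(\zeta)$ be the supremum of the $\lambda'$-averages of $|h|$ over balls that contain $\zeta$, are centered in $E$, and have radius at most one. Set it to zero if there is no such ball. These balls satisfy $\lambda(5B)\le C\lambda'(B)$. The Vitali covering lemma and Marcinkiewicz interpolation give
$$\|\mathcal Mh\|_{L^2(\lambda)}\le C\|h\|_{L^2(\lambda')}.$$

Let $a(\zeta)=v^\top w-a_0$, with $a_0\in\mathbb R$, and let $h=\varphi(w/4)^{1/2}a$. If $0<\Delta(\zeta)\le1/2$, use the ball of radius $2\Delta(\zeta)$ around a nearest point of $E$. Its points are within $3\Delta(\zeta)$ of $\zeta$ and within $4|\zeta-x|$ of $x$. Thus
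$$\varphi(w)^{1/2}|a(\zeta)|\le\mathcal Mh(\zeta)+3|v|\frac{\Delta(\zeta)}\sigma\varphi(w)^{1/2}.$$
Shrinking balls give the same inequality when $\Delta(\zeta)=0$. If $\Delta(\zeta)>1/2$, then $|a(\zeta)|$ is at most the $\lambda'$-average of $|a|$ over $B(x,\sigma)$, plus $5|v|\Delta(\zeta)/\sigma$.

Combining the cases,
$$\int a^2\varphi(w)\,d\lambda\le C\int a^2\varphi(w/4)\,d\lambda'+C|v|^2\,b(u,x)\,\nu(B(x,\sigma)).$$
Minimize over $a_0$ and use $4<e^2$. ∎

### B.2 A Weighted Energy Bound

For $x\in E$ and $u\ge u_0\ge0$, define
$$Q_{u_0}(u,x)=\sup_{t\ge0}e^{-2t}\|\Sigma_\nu(u-t,x)^{1/2}V_\nu(u_0,u;x)\|^2,\qquad b^*(u,x)=\sup_{t\ge0}e^{-2t}b(u-t,x).$$

**Lemma S.2.** *Let $\xi\sim\gamma$ and $T=T(\xi)$. For every $\beta>0$,*
$$\sup_{u_0\ge0}\ \mathbb E\Big[\mathbf 1_E(T)\int_{u_0}^\infty e^{\beta|R(u)|}\{Q_{u_0}(u,T)+b^*(u,T)\}\,du\Big]<\infty.$$

*Proof. Step 1. The displacement has Gaussian tails within each ball.* Fix $u\ge0$ and $x'\in E_u$, and let $\psi(\zeta)=e^{-|\zeta-x'|/\sigma}$. For $\tau\le\sigma$, conditional Jensen's inequality and (B.1) give
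$$\mathbb E\,\psi(\bar x_\tau)e^{|n_\tau|^2/4}\le\mathbb E\,\psi(X+\tau W)e^{|W|^2/4}\le C\,\mathbb E\psi(X)\le C\nu(B(x',\sigma)).$$
On $\{|T-x'|<\sigma\}$ we have $\psi(\bar x_\tau)\ge e^{-1-\ell}$, with $\ell=\ell(u)$ from (A.2). Average over $\tau\in(0,\sigma)$ and apply Jensen's inequality again:
$$\mathbb E\big[\mathbf 1\{|T-x'|<\sigma\}\,e^{\ell^2/4-\ell}\big]\le C\nu(B(x',\sigma)). \tag{B.4}$$

*Step 2. The integrand is controlled by any nearby point.* For $x'\in S$, put $\tilde V(u)=V_\nu(u_0,u;x')$ and $h(u)=\|\Sigma_\nu(u,x')^{1/2}\tilde V(u)\|^2$. Since $(\|\tilde V\|^2)'=-2h$, we have $\int_{u_0}^\infty h\le d/2$. Define
$$\mathcal E(u,x')=e^{-(u-u_0)}+\int_{u_0}^ue^{-(u-u')}h(u')\,du'.$$
Then $\int_{u_0}^\infty\mathcal E\,du\le1+d/2$, and $\mathcal E(u',x')\le e^{u-u'}\mathcal E(u,x')$ for $u_0\le u'\le u$. We claim that, for $t\ge0$,
$$\|\Sigma_\nu(u-t,x')^{1/2}\tilde V(u)\|^2\le Ce^{2t}\mathcal E(u,x'). \tag{B.5}$$
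If $u-t-2<u_0$, the first term of $\mathcal E$ suffices. Otherwise, for $u'\in[u-t-2,u-t-1]$, (B.2) bounds the left side by
$$Ch(u')+C\|\tilde V(u)-\tilde V(u')\|^2\le Ch(u')+C(t+2)\int_{u-t-2}^uh.$$
Averaging over $u'$ proves (B.5).

Now let $x\in E$ with $|x-x'|\le e^{-u}$. Duhamel's formula, (B.3), and (B.5) with $t=1$ give
$$\|V_\nu(u_0,u;x)-\tilde V(u)\|\le C\int_{u_0}^ue^{-(u-u')}\mathcal E(u',x')^{1/2}du'\le C\mathcal E(u,x')^{1/2}.$$
Together with (B.2) and (B.5), this yields $Q_{u_0}(u,x)\le C\mathcal E(u,x')$.

The comparison of weights behind (B.2) also applies to $b$. It gives
$$b^*(u,x)\le C\bar b(u,x'),\qquad \bar b(u,x'):=\int_{-\infty}^ue^{-2(u-u')}b(u',x')\,du'.$$

*Step 3. Averaging.* Average the bounds of Step 2 over $x'\in B(T,\sigma)$ with respect to $\nu$. Fubini's theorem, doubling, and (B.4) bound the expectation in the lemma by
$$C_\beta\int_{u_0}^\infty\int_{E_u}(\mathcal E+\bar b)(u,x')\,\nu(dx')\,du.$$
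The double integral of $\mathcal E$ is at most $(1+d/2)\nu(E_0)$. Since the sets $E_u$ decrease, it remains to show that $\int_2^\infty\int_{E_u}b\,d\nu\,du$ is finite.

For $x'\in E_u$ and $w=(\zeta-x')/\sigma$, we have $\varphi(w)\le Ce^{-|w|^2/4}e^{-\Delta(\zeta)^2/(8\sigma^2)}$. For $\zeta\in S$, doubling gives
$$\int\frac{e^{-|w|^2/4}}{\nu(B(x',\sigma))}\,\nu(dx')\le C.$$
Hence
$$\int_2^\infty\!\!\int_{E_u}b\,d\nu\,du\le C\int\!\!\int_2^\infty\frac{\Delta^2}{\sigma^2}e^{-\Delta^2/(8\sigma^2)}\,du\,d(\mu+\nu)\le C\int e^{-\Delta^2/8}\,d(\mu+\nu)<\infty.\qquad∎$$

### B.3 The Comparison Estimate

Fix a seed $\xi$ with $x=T(\xi)\in E$, and put $K(u)=3+L+|R(u)|$. Call a path $\delta$ on $[0,U]$ *admissible* if $|\delta(U)|\le L$ and one of the following holds:

- (a) $\delta(u)=\Phi_s(\xi')-\Phi_s(\xi)$ for some seed $\xi'$;
- (b) $\delta'=\Sigma_\mu(u,x)\delta$.

In both cases $\delta'=\bar A\delta$ with $\bar A\succeq0$. Put $D(u)=\delta^\top\bar A\delta$. Then $|\delta|$ is nondecreasing and $\int_0^UD\le|\delta(U)|^2/2$.

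**Lemma S.3.** *For an admissible path, $0\le u_0\le u\le U$, and $K=K(u)$,*
$$\|\bar A(u)^{1/2}V_\nu(u_0,u;x)\|^2\le e^{CK}\{Q_{u_0}(u,x)+b^*(u,x)\}, \tag{B.6}$$
$$\delta(u)^\top\Sigma_\nu(u,x)\delta(u)\le e^{CK}\Big\{\int_0^ue^{-(u-u')}D(u')\,du'+|\delta(u)|^2b^*(u,x)\Big\}. \tag{B.7}$$

*Proof. Step 1. The posterior.* For $r\in\mathbb R^d$, the law of $X$ given $sX+W=sx+r$ is
$$p_{u,r}(\zeta)\,\frac{\mu(d\zeta)}{\nu(B(x,\sigma))},\qquad p_{u,r}=\exp\{w^\top r-|w|^2/2-\Lambda(u,r)\},$$
where $\Lambda$ is the normalizing term. It is convex in $r$. Its gradient is the posterior mean of $w$, and its Hessian $A(u,r)$ is the posterior covariance of $w$. Equation (2.2) reads
$$R'=\nabla\Lambda(u,R).$$
The matrix $\bar A(u)$ is an average of matrices $A(u,r)$ with $|r|\le K$. In case (b), only $r=0$ occurs.

For $u\ge0$, (B.1) gives
$$\Lambda(u,0)\le C,\qquad|\nabla\Lambda(u,0)|\le C,\qquad\Lambda(u,r)\ge-C-|r|. \tag{B.8}$$
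If $|r|\le K$ and $|w|\ge4K$, then $p_{u,r}\le Ce^{K-|w|^2/4}$. Thus the posterior second moment of $w$ is at most $CK^2$, and
$$|\nabla\Lambda(u,r)|\le CK,\qquad\|A(u,r)\|\le CK^2\qquad(|r|\le K). \tag{B.9}$$
These bounds hold for any number $K\ge3$.

*Step 2. Proof of (B.6).* Let $|r|\le K$ and $\hat u=u-\log K$. It suffices to prove
$$A(u,r)\preceq e^{CK}\{\Sigma_\nu(\hat u-2,x)+b(\hat u,x)I\}. \tag{B.10}$$
If $\hat u<2$, this follows from (B.9). Otherwise let $\zeta_*$ be a point of $S$ nearest to $x+\sigma r$. Then $|\zeta_*-x|\le2K\sigma$.

Suppose first that $\Delta(\zeta_*)>\sigma$. The ball $B(\zeta_*,\sigma/2)$ alone gives $b(\hat u,x)\ge cK^{-C}$, by doubling. Again (B.9) suffices.

Suppose next that $\Delta(\zeta_*)\le\sigma$. Take the ball of radius $\sigma$ around a point of $E$ nearest to $\zeta_*$. Its $\mu$-mass is at least $cK^{-C}\nu(B(x,\sigma))$. On this ball, $\varphi(w-r)$ is at least $e^{-CK}$ times its maximum over $S$, which is attained at $\zeta_*$. Hence $p_{u,r}\le e^{CK}$ on $S$. With the tail bound of Step 1, this gives $p_{u,r}\le e^{CK}\varphi(w/K)$. Therefore $A(u,r)\preceq e^{CK}\Sigma_\mu(\hat u,x)$, and Lemma S.1 gives (B.10).

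*Step 3. Proof of (B.7).* If $u<2K$, then $b^*(u,x)\ge e^{-2u}\ge e^{-4K}$ and the claim is immediate. Assume $u\ge2K$.

Consider case (a). By convexity and (B.8),
$$\tfrac12(|R|^2)'=R^\top\nabla\Lambda(\cdot,R)\ge\max\{-C|R|,\ \Lambda(\cdot,R)-C\}.$$
The first lower bound gives $|R(u')|\le CK$ on $[u-2K,u]$. The second then gives
$$\int_{u-2K}^{u-K}\Lambda(u',R(u'))\,du'\le CK^2.$$
The integrand is at least $-CK$. By Markov's inequality, it is at most $CK$ on a set $\mathcal I\subset[u-2K,u-K]$ of length at least $K/2$. By (B.9), for $u'\in\mathcal I$ the bound $\Lambda(u',r)\le CK$ extends to the whole segment from $R(u')$ to $R(u')+\delta(u')$. In case (b) we have $r=0$, and the bound holds on the whole interval by (B.8).

Fix $u'\in\mathcal I$. Let $w_1=e^{u'}(\zeta-x)$ and $w_2=e^{u-2}(\zeta-x)$. Then $w_1=\alpha w_2$ with $e^{2-2K}\le\alpha\le e^{2-K}$. For $|r|\le CK$, it follows that
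$$w_1^\top r-|w_1|^2/2\ge-C-|w_2|^2/2.$$
So $p_{u',r}\ge e^{-CK}\varphi(w_2)$ at the points $r$ that enter $\bar A(u')$. By doubling,
$$\bar A(u')\succeq e^{-CK}\Sigma_\mu(u-2,x).$$
Also, (B.9) and Cauchy–Schwarz give $|\delta(u)-\delta(u')|^2\le CK^3\int_{u-2K}^uD$. Consequently,
$$\delta(u)^\top\Sigma_\mu(u-2,x)\delta(u)\le e^{CK}D(u')+CK^3\int_{u-2K}^uD.$$
Average over $u'\in\mathcal I$ and apply Lemma S.1. This proves (B.7). ∎

**Lemma S.4.** *For almost every seed $\xi$ with $T(\xi)\in E$, the following hold.*

1. *For all sufficiently large $u_1$ and every $U\ge u_1$, there is a $k$-dimensional subspace $P$ such that $|\delta(u_1)|\ge(\theta/2)|\delta(U)|$ for every admissible path with $\delta(U)\in P$.*
2. *If $\delta_1,\dots,\delta_{k+1}$ are admissible on every interval $[0,U]$, then the $(k+1)$-dimensional volume spanned by $\delta_1(u),\dots,\delta_{k+1}(u)$ has lower limit zero as $u\to\infty$.*

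*Proof.* Let $V=V_\nu(u_0,\cdot\,;x)$. Then
$$(V^\top\delta)'=V^\top\bar A\delta-V^\top\Sigma_\nu\delta.$$
The first term has norm at most $\|\bar A^{1/2}V\|D^{1/2}$. The second has norm at most $Q_{u_0}^{1/2}(\delta^\top\Sigma_\nu\delta)^{1/2}$. For $u_0\le u_1\le U$, Lemma S.3 and Cauchy–Schwarz therefore give
$$|V(U)^\top\delta(U)-V(u_1)^\top\delta(u_1)|^2\le J(u_0,u_1)\Big\{\int_0^U\min(1,e^{u-u_1})D(u)\,du+|\delta(U)|^2\int_{u_1}^\infty b^*\,du\Big\}, \tag{B.11}$$
where
$$J(u_0,u_1)=\int_{u_1}^\infty e^{CK(u)}(Q_{u_0}+b^*)\,du.$$
This quantity depends on $\xi$ but not on $\delta$. By Lemma S.2 and Fatou's lemma, almost surely on $\{T\in E\}$,
$$J(0,0)<\infty\qquad\text{and}\qquad\liminf_{n\to\infty}J(n,n)<\infty.$$

For part 1, take $u_0=0$. As $u_1\to\infty$, the right side of (B.11) is $o(1)|\delta(U)|^2$, uniformly in $U$ and $\delta$. Let $P$ be the image under $V(U)$ of the range of $\Omega_\nu(0,x)$. If $\delta(U)=V(U)v$ with $v\neq0$ in that range, then
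$$|V(U)^\top\delta(U)|\ge|V(U)v|^2/|v|\ge\theta|\delta(U)|.$$
Since $V(u_1)$ is a contraction, part 1 follows.

For part 2, take $u_0=u_1=n$ along a subsequence on which $J(n,n)$ is bounded. Each path has $\int_0^\infty D<\infty$, so the braces in (B.11) tend to zero uniformly in $U$. Thus
$$\sup_{U\ge n}|V_\nu(n,U;x)^\top\delta_i(U)-\delta_i(n)|\to0.$$
For fixed $n$, all but $k$ singular values of $V_\nu(n,U;x)$ tend to zero as $U\to\infty$. So the volume spanned by the $k+1$ vectors $V_\nu(n,U;x)^\top\delta_i(U)$ tends to zero. All vectors involved have norm at most $L$, and part 2 follows. ∎

## C. Proofs of Theorem 3 and Corollary 4

**Proof of Theorem 3.** It suffices to treat one set $E$. We apply Lemma S.4 for every integer $L$.

*Step 1. The two defects agree.* A path of type (b) satisfies $\delta(u_1)=V_\mu(u_1,U;x)^\top\delta(U)$. Lemma S.4(1) therefore gives $k_\mu(x)\ge k$.

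Suppose that $k_\mu(x)>k$. For each $U$ there are then $k+1$ paths of type (b), orthonormal at time $U$, whose volume at time zero is at least a fixed $c>0$. A subsequential limit gives $k+1$ paths on $[0,\infty)$ of norm at most one. Their volume is at least $c$ at all times, because the backward evolution is a linear contraction. This contradicts Lemma S.4(2).

*Step 2. The upper bound on the dimension.* Let $\mathcal G(\xi)$ be the set of seeds $\xi'$ for which
$$d_\infty(\xi,\xi'):=\lim_{s\to\infty}|\Phi_s(\xi)-\Phi_s(\xi')|$$
is finite. If $\xi$ and $\xi'$ are conditionally independent draws from $\gamma_x$, with $x\sim\mu$, then Lemma 1 and monotone convergence give $\mathbb Ed_\infty(\xi,\xi')\le2\sqrt d$. Hence $\gamma_{T(\xi)}(\mathcal G(\xi))=1$ almost surely.

By polarization, the Gram matrix of any finite family of vectors $\Phi_s(\xi')-\Phi_s(\xi)$ with $\xi'\in\mathcal G(\xi)$ converges. By Lemma S.4(2), its limit has rank at most $k$. Thus $(\mathcal G(\xi),d_\infty)$ embeds isometrically in $\mathbb R^k$. The inverse of the embedding is 1-Lipschitz for the Euclidean distance between seeds, by Lemma 1(2). Kirszbraun's theorem extends it to $\mathbb R^k$. This proves part 1.

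*Step 3. A limiting encoder.* Fix $s_1\ge0$. Let $X\sim\mu$ and $W\sim\gamma$ be independent. For $s\ge s_1$, define
$$H_s(w)=\Phi_{s_1}\circ\Phi_s^{-1}(sX+w),\qquad \xi_s=\Phi_s^{-1}(sX+W).$$
By Lemma 1, $H_s$ is a random 1-Lipschitz map, $\xi_s\sim\gamma$, and $H_s(W)=\Phi_{s_1}(\xi_s)$. Also, $T(\xi_s)-X\to0$ in probability.

The triples $(X,H_s,W)$ are therefore tight, with locally uniform convergence for the maps. Every subsequential limit $(X,H,W)$ satisfies
$$W\perp\!\!\!\perp(X,H),\qquad (X,H(W))\overset d=(T(\xi),\Phi_{s_1}(\xi)). \tag{C.1}$$

*Step 4. The lower bound on the dimension.* Assume $k\ge1$, since part 2 is trivial otherwise. Let $\mathcal K$ be the set of triples $(x,H,w)$ such that $x\in E$ and, for some $k$-dimensional subspace $P$,
$$|H(w+v)-H(w)|\ge(\theta/2)|v|\qquad\text{for all }v\in P\text{ with }|v|\le1.$$
This set is closed, because the space of $k$-dimensional subspaces is compact.

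Since $E$ is closed and $T(\xi_s)-X\to0$, we have $\mathbb P\{T(\xi_s)\in E,\ X\notin E\}\to0$. Given $\varepsilon>0$, Lemma S.4(1) thus lets us choose $s_1$ so that
$$\liminf_{s\to\infty}\mathbb P\{(X,H_s,W)\in\mathcal K\}\ge\mu(E)-\varepsilon.$$
By the portmanteau theorem, the limit triple satisfies the same bound. By Rademacher's theorem and (C.1), $H$ is almost surely differentiable at $W$. Hence
$$q(x):=\mathbb P\{\operatorname{rank}\nabla H(W)<k\mid X=x\}\quad\text{satisfies}\quad\int_Eq\,d\mu\le\varepsilon.$$

For a Lipschitz map $H$ and an $\mathcal H^k$-null Borel set $N$, the set
$$\{w:H(w)\in N,\ \operatorname{rank}\nabla H(w)\ge k\}$$
is Lebesgue null. This follows from the area formula on translates of the coordinate $k$-planes and Fubini's theorem. The diffeomorphism $\Phi_{s_1}$ preserves $\mathcal H^k$-null sets. So (C.1) shows that, for almost every $x$, we have $\gamma_x(N)\le q(x)$ for all such $N$. Taking $\varepsilon=2^{-n}$ and $n\to\infty$ proves part 2.

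Finally, $\gamma_x$ is a point mass when $k=0$ and has no atoms when $k\ge1$. This gives the last assertion. ∎

**Proof of Corollary 4.** Let $\xi_0\sim\gamma$ be independent of $Z$. The map $T_z(\cdot)$ is jointly measurable, as a limit of solutions of differential equations with a measurable parameter. The pair $(T_Z(\xi_0),Z)$ has the law of $(X,Z)$.

If $k_Z(X)=0$ almost surely, Theorem 3 shows that $\xi_0$ is a function of this pair. Then $f(x,z)=\mathbb E\{\xi_0\mid T_Z(\xi_0)=x,Z=z\}$ is a flow encoder. Conversely, if $f$ is a flow encoder, then $(f(X,Z),X,Z)$ has the law of $(\xi_0,T_Z(\xi_0),Z)$. The conditional laws of the seed are then point masses, so the defect vanishes.

For part 2, fix $z$ and take $s_1=0$ in Step 3 above. By (C.1), $H(W)=f(X,z)$ almost surely. Since $W$ is independent of $(X,H)$ and $H$ is continuous, $H$ is the constant map $f(X,z)$. Backward integration from $x_t=X$ returns $H_s(X)$, because $X/(1-t)=sX+X$. Hence $(X,H_s(X))$ converges in law to $(X,f(X,z))$. Approximating $f(\cdot,z)$ by a continuous function through Lusin's theorem gives convergence in probability. Now integrate over $z$.

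For part 3, the pairs $(X,Z)$ and $(\xi,Z)$ determine each other almost surely, as do $(Y,Z)$ and $(\eta,Z)$. So $H_0$ is equivalent to $\xi\perp\!\!\!\perp\eta\mid Z$. Since $\eta\perp\!\!\!\perp Z$, this is equivalent to $\eta\perp\!\!\!\perp(\xi,Z)$. The same argument with $X$ in place of $\xi$ gives the equivalence used in Section 5. ∎

## D. Proofs for the Examples

**Proof of Corollary 5.** In part 1, let $x\in\operatorname{supp}\nu$ and $\sigma\le1$. For every hyperplane, some point of the support in $B(x,\sigma)$ is at distance at least $c\sigma$ from it. By doubling, the ball of radius $c\sigma/2$ around that point has mass comparable to $\nu(B(x,\sigma))$. Hence $\Sigma_\nu\succeq c'I$ and $k_\nu=0$.

In part 2, writing the manifold as a graph over its tangent space gives $\Sigma_\nu(u,x)=\Pi_x+O(e^{-u})$, where $\Pi_x$ is the tangent projection. Apply Lemma 2 and Example 1. ∎

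**Proof of Lemma 6.** Two points whose signs first differ at level $j$ differ by $\pm2\rho_je_j+O(\rho_{j+1})$. Call the set of points sharing their signs up to a given level a cylinder. For $x$ in the support, the traces of $B(x,r)$ and $B(x,2r)$ on the support lie between two cylinders whose levels differ by a bounded amount. Each level changes the mass by a factor of at most two, so the law is doubling.

Consider the range $(\rho_j\rho_{j+1})^{1/2}\le\sigma\le(\rho_{j-1}\rho_j)^{1/2}$, which has length $2j$ in the variable $u$. Signs after level $j$ change $w$ by $O(e^{-j})$. Points that differ from $x$ before level $j$ have $|w|\ge ce^{j}$, so by doubling they change the moments by $O(e^{-j})$. What remains is one atom if $j\notin\mathcal J(x)$, and two equal atoms at distance $2\rho_j$ otherwise. Therefore
$$\Sigma(u,x)=\mathbf 1\{j\in\mathcal J(x)\}\,\tau^2p(1-p)\,e_je_j^\top+O(e^{-j}),\qquad \tau=\frac{2\rho_j}\sigma,\quad p=\frac1{1+e^{\tau^2/2}}.$$
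Since $dp/du=-\tau^2p(1-p)$, the integral of $\tau^2p(1-p)$ over this range is $1/2+O(e^{-j})$. All errors are integrable in $u$. By Lemma 2, the propagator over a fair level may be replaced by $\exp(-e_je_j^\top/2)=M_j$.

An invertible linear map changes distances by bounded factors, so the same proof applies to $GX$. ∎

**Proof of Theorem 7.** *Part 1.* Use fair signs at every level and $e_j=(\cos\log j,\sin\log j)$. Then $|e_{j+1}-e_j|\le1/j$.

Start from a unit vector $g_{j_0-1}\perp e_{j_0}$, and put $g_j=M_jg_{j-1}$ and $a_j=g_{j-1}^\top e_j$. Then
$$|a_{j+1}|\le(1-\kappa)|a_j|+1/j,\qquad|g_j|^2\ge|g_{j-1}|^2-a_j^2.$$
The first inequality gives $\sum a_j^2\le\kappa^{-2}\sum_{j\ge j_0}j^{-2}$, which is less than one for large $j_0$. So $|g_j|$ has a positive limit. By Lemma 6 and Theorem 3, the flow is not invertible.

Let $F$ be a compact subset of the given Borel set with $\mu(F)>0$. For each coordinate axis, infinitely many $e_j$ make an angle of at most $\pi/8$ with it. Consider a cylinder that meets $F$ in positive measure. By martingale convergence, it contains, at every sufficiently late level, a subcylinder in which $F$ has relative measure greater than $1/2$. Both halves of that subcylinder meet $F$ in positive measure. We may choose the level so that the next splitting direction is within $\pi/8$ of a prescribed axis.

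Repeat this construction inside both halves, alternating between the two axes. Use fair signs at the selected splittings and deterministic signs elsewhere. The resulting binary law is carried by $F$, because $F$ is compact and meets every cylinder used. Along each branch, consecutive splitting lines make an angle of at least $\pi/4$. By compactness, the product of two consecutive factors has operator norm at most a fixed constant below one. The defect is therefore zero, and the flow is invertible.

If a family of sets characterized invertibility, $\mu$ would charge one of its members. That member would carry a law with an invertible flow, a contradiction.

*Part 2.* We use a discrete form of the adiabatic theorem (Kato, 1950). Let $\omega$ be a piecewise smooth path on the unit sphere, parametrized by $[0,1]$. Let $v$ be a parallel tangent field along it, so that $v^\top\omega=0$ and $v'=-(v^\top\omega')\omega$. Put
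$$g_i=\Big\{v+\frac{1-\kappa}{\kappa n}(v^\top\omega')\,\omega\Big\}(i/n).$$
Taylor's formula gives
$$\{I-\kappa\,\omega(i/n)\omega(i/n)^\top\}\,g_{i-1}=g_i+O(n^{-2}),$$
except at boundedly many corners, where the error is $O(1/n)$. The factors are contractions, so their product maps $v(0)$ to $v(1)+O(1/n)$.

Let $\mathbf i,\mathbf j,\mathbf k$ be the coordinate vectors. Let $\omega$ run from $\mathbf i$ up the meridian to colatitude $\vartheta=\pi/3$, go once around that circle of latitude, and return along the meridian. By the Gauss–Bonnet theorem, parallel transport around this loop is a rotation $\mathcal T$ of the plane spanned by $\mathbf j$ and $\mathbf k$. Up to orientation, its angle is $\alpha=2\pi(1-\cos\vartheta)$.

Use fair signs, and arrange the directions $e_j$ in blocks. With $n=2^l$, block $l$ consists of $n$ copies of $\mathbf i$, then $n$ copies of $\mathbf j$, and then $\omega(1/n),\dots,\omega(1)$. The product over this block is
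$$\mathcal T\mathbf k\mathbf k^\top+O(2^{-l}).$$
Multiplying the third coordinate by $a$ fixes the directions $\mathbf i$ and $\mathbf j$. It replaces the loop by one of the same shape with $\tan\vartheta=\sqrt3/a$, so the same formula holds with the new angle $\alpha$.

If $a=1$, then $\alpha=\pi$ and each block equals $-\mathbf k\mathbf k^\top$ up to a summable error. The defect is one, by Lemma 2. If $a\ne1$, then $\alpha\in(0,2\pi)\setminus\{\pi\}$. The product of two consecutive blocks then has operator norm $|\cos\alpha|+o(1)$, which is eventually bounded away from one, so the defect is zero. Theorem 3 completes the proof. ∎

## References

Albergo, M. S. and Vanden-Eijnden, E. (2023). Building normalizing flows with stochastic interpolants. *ICLR*.

Brenier, Y. (1991). Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure Appl. Math.*, 44.

Broderick, R., Fishman, L., Kleinbock, D., Reich, A., and Weiss, B. (2012). The set of badly approximable vectors is strongly $C^1$ incompressible. *Math. Proc. Cambridge Philos. Soc.*, 153.

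Chewi, S., Eichinger, K., and Pooladian, A.-A. (2026). Near-Lipschitz stability of the Kim–Milman flow map. arXiv:2606.23383.

Cont, R. (2026). Mimicking diffusion processes with differential equations. arXiv:2607.25685.

Gao, Y., Huang, J., and Jiao, Y. (2024). Gaussian interpolation flows. *J. Mach. Learn. Res.*, 25.

Gigli, N. (2011). On the inverse implication of Brenier–McCann theorems and the structure of $(P_2(M),W_2)$. *Methods Appl. Anal.*, 18.

He, C., Gao, Y., Zhu, L., and Huang, J. (2025). From conditional to unconditional independence: Testing conditional independence via transport maps. arXiv:2504.09567.

Jones, P. W. (1990). Rectifiable sets and the traveling salesman problem. *Invent. Math.*, 102.

Kato, T. (1950). On the adiabatic theorem of quantum mechanics. *J. Phys. Soc. Japan*, 5.

Kim, Y.-H. and Milman, E. (2012). A generalization of Caffarelli's contraction theorem via (reverse) heat flow. *Math. Ann.*, 354.

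Kwapień, S. and Mycielski, J. (2001). On the Kaczmarz algorithm of approximation in infinite-dimensional spaces. *Studia Math.*, 148.

Lipman, Y., Chen, R. T. Q., Ben-Hamu, H., Nickel, M., and Le, M. (2023). Flow matching for generative modeling. *ICLR*.

Little, A. V., Maggioni, M., and Rosasco, L. (2017). Multiscale geometric methods for data sets I: Multiscale SVD, noise and curvature. *Appl. Comput. Harmon. Anal.*, 43.

Liu, X., Gong, C., and Liu, Q. (2023). Flow straight and fast: Learning to generate and transfer data with rectified flow. *ICLR*.

McCann, R. J. (1995). Existence and uniqueness of monotone measure-preserving maps. *Duke Math. J.*, 80.

Pham, T., Roy, S., Rinaldo, A., and Sarkar, P. (2026). Setting things straight: On the straightness and non-straightness of two-step rectified flow. arXiv:2610.36090.

Stanczuk, J., Batzolis, G., Deveney, T., and Schönlieb, C.-B. (2024). Diffusion models encode the intrinsic dimension of data manifolds. *ICML*.

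Stéphanovitch, A. (2026). Lipschitz regularity in flow matching and diffusion models: Sharp sampling rates and functional inequalities. arXiv:2604.06065.

Wan, Z., Wang, Q., Mishne, G., and Wang, Y. (2025). Elucidating flow matching ODE dynamics via data geometry and denoisers. arXiv:2412.18730.
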